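\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\KL}{\mathrm{KL}}

\title{Bayesian ICA with Unknown Sources:\\ An Efficient Bernstein--von Mises Theorem under Minimal Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In applications of independent component analysis (ICA) the source densities are unknown, but the available Bernstein--von Mises theorem for Bayesian ICA assumes that they are known. We remove this assumption. Each source receives a Dirichlet process mixture prior with a hyperbolic secant kernel and a half-Cauchy global scale. We prove that the marginal posterior of the unmixing matrix is asymptotically normal in total variation, with efficient centering and efficient covariance, whenever the sources have finite variance and finite Fisher information and at most one is Gaussian. These are exactly the conditions under which the information matrix is finite and nonsingular. No symmetry, further smoothness or higher moments are required, and the prior depends on neither the sample size nor the truth. The same posterior recovers each light-tailed $\alpha$-smooth source density, $\alpha\ge1$, at the rate $N^{-\alpha/(2\alpha+1)}$ up to logarithms. The proof uses a heat-flow argument to show that the posterior learns the score functions of the sources.
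\end{abstract}

\section{Introduction}\label{sec:intro}

Linear independent component analysis explains a random vector $\bm x\in\R^d$ through independent sources $\bm s=\bm W\bm x$. The object of interest is the unmixing matrix $\bm W$, and the $d$ source densities are nuisance parameters. The Bayesian approach places priors on these densities and reports the marginal posterior of $\bm W$. The basic question is whether this posterior is centered correctly and has the correct spread.

\citet{dgp} build a hierarchical ICA model on the hyperbolic secant density of \citet{mackay}. They prove a Bernstein--von Mises (BvM) theorem for $\bm W$ when the source densities are known and three times differentiable and have third moments. Their discussion sets the goal of treating unknown densities: one posterior, based on horseshoe-type priors, should contract at the rate $N^{-1/2}$ for $\bm W$ and at the rate $N^{-\alpha/(2\alpha+1)}$ for $\alpha$-smooth sources. We reach this goal, and we identify the limiting posterior of $\bm W$ throughout the regular ICA model.

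Our main contributions are: (1) an efficient BvM theorem for $\bm W$ under a single explicit prior, assuming only identifiability, finite variances and finite Fisher informations (Theorem~\ref{thm:bvm}); (2) adaptive rates for the source densities under the same prior, each governed by the smoothness of that source alone (Theorem~\ref{thm:rate}); and (3) an expansion of the integrated likelihood for regression on a centered square-integrable covariate with an unknown, possibly asymmetric, error density (Lemma~\ref{lem:lan}).

The next subsection reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:prior} describe the model and the prior. Section~\ref{sec:theory} states the results and outlines the argument, and Section~\ref{sec:discuss} discusses their scope. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Connections with Previous Work}

\citet{comon} showed that $\bm W$ is identified up to the order and scale of its rows if at most one source is Gaussian. The semiparametric structure of ICA was described by \citet{amari}. \citet{chenbickel} constructed an efficient estimator. They name finite variance and finite Fisher information as the minimal conditions for efficiency. Their theorem also requires bounded derivatives of the densities, uniform laws of large numbers, conditions on the tails and on third derivatives of the scores, and a pilot estimator. The rank-based procedures of \citet{ilmonen} and \citet{hallin} are efficient at prespecified densities.

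The closest Bayesian result is that of \citet{shen}, who obtain adaptive Hellinger contraction rates for the joint density in ICA and block ICA. Their rate is set by the least smooth source, and they obtain neither a parametric rate nor a limit law for $\bm W$. To our knowledge, no BvM theorem for ICA with unknown source densities has been published.

General semiparametric BvM theorems are given by \citet{bickelkleijn}, \citet{castillo} and \citet{rosa}, and semiparametric mixtures are treated by \citet{franssen}. Such theorems can fail for rate-adaptive priors because of bias \citep{rivoirard,castillo}. We follow \citet{bickelkleijn} in expanding the integrated likelihood. Each row of $\bm W$ leads to a regression problem with an unknown error density. There, adaptive estimation goes back to \citet{bickel82}, and \citet{chae} prove a BvM theorem for symmetric errors under additional regularity conditions. Our prior mass bounds adapt the moment matching of \citet{gvdv} and the approximation method of \citet{kruijer}. The heat-flow step is related to the use of superharmonic marginal densities by \citet{stein}.

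\section{Hierarchical Independent Components Analysis}\label{sec:model}

Fix $d\ge2$. When the source densities are unknown, the scale of a row of $\bm W$ is not identifiable, so we take the rows $\bm w_k^\top$ to be unit vectors. The model density is
\[
p_{\bm W,p_1,\dots,p_d}(\bm x)=|\det\bm W|\prod_{k=1}^d p_k(\bm w_k^\top\bm x).
\]
The observations $\bm x^{(1)},\dots,\bm x^{(N)}$ are i.i.d.\ from the law $P_0$ with nonsingular unmixing matrix $\bm W_0$ and source densities $f_1,\dots,f_d$. Write $\bm s^{(n)}=\bm W_0\bm x^{(n)}$.

The likelihood is unchanged if the rows of $\bm W$ are permuted or change sign and the $p_k$ are permuted or reflected accordingly. We always relabel a posterior draw so that $\bm W$ is as close as possible to $\bm W_0$. The resulting Frobenius distance is denoted by $d_\pm(\bm W,\bm W_0)$. We then write
\begin{equation}\label{eq:chart}
\bm W\bm W_0^{-1}=\mathrm{diag}(a_1,\dots,a_d)\,(\bm I+\bm U),\qquad U_{kk}=0 .
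\end{equation}
The entries of $\bm U$ measure how much of each source leaks into the others. Near $\bm W_0$ they form a smooth chart, and the $a_k$ are smooth functions of $\bm U$ that equal one at $\bm U=0$.

\section{Super-Gaussian Mixture Source Distributions}\label{sec:prior}

Let $\kappa(y)=1/(\pi\cosh y)$. This is the source density of \citet{mackay} and \citet{dgp}, and it is a normal scale mixture with P\'olya--Gamma full conditionals \citep{polson}. Centered scale mixtures are symmetric and unimodal, so we use $\kappa$ as a kernel and mix over its location. A draw $p$ from our source prior $\Pi$ is the density of
\[
\mu+\sigma\,(m+\xi+\sqrt\tau\,\zeta),\qquad m\sim F,\quad \xi\sim\kappa,\quad \zeta\sim\mathcal N(0,1)\quad\text{independent}.
\]
The hyperparameters $\mu$, $\sigma$, $\tau$ and the pair $(K,F)$ are independent, with
\begin{equation}\label{eq:prior}
\begin{gathered}
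\mu\sim \mathrm{Cauchy}(0,1),\qquad \sigma\sim \mathrm{Cauchy}^+(0,1),\qquad \tau\sim\mathcal N^+(0,1),\\
\Pi(K)\propto e^{-K\log^7K}\ \ (K=1,2,\dots),\qquad F\mid K\sim\mathrm{DP}\big(\mathrm{Uniform}[-K,K]\big).
\end{gathered}
\end{equation}
The superscript $+$ denotes restriction to $(0,\infty)$, and the Dirichlet process has total mass one.

Each layer has a role in the proof. The kernel makes the score $p'/p$ bounded and analytic. The prior on $K$ charges slightly more than the entropy of the corresponding mixtures. The variance $\tau$ allows any density in the model to be smoothed a little at almost no prior cost. Finally, the Cauchy location and the half-Cauchy global scale, familiar from the horseshoe \citep{carvalho}, make the prior uniformly insensitive to small affine maps.

\section{Theoretical results}\label{sec:theory}

\subsection*{Posterior Normality for the Unmixing Matrix with Unknown Source Densities}

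\paragraph{Model and prior assumptions.}
Put $\psi_k=f_k'/f_k$ on $\{f_k>0\}$ and $\psi_k=0$ elsewhere.
\begin{enumerate}
\item[(A1)] \textbf{Finite information:} each $f_k$ is absolutely continuous, and $J_k=\int\psi_k^2f_k<\infty$.
\item[(A2)] \textbf{Finite variance:} each $f_k$ has variance $v_k<\infty$.
\item[(A3)] \textbf{Identifiability:} at most one $f_k$ is Gaussian.
\item[(P1)] \textbf{Prior:} $\bm W$ has a continuous positive density on the product of $d$ unit spheres. Independently of $\bm W$, the densities $p_1,\dots,p_d$ are i.i.d.\ from \eqref{eq:prior}.
\end{enumerate}
For $h=(h_{kj})_{k\ne j}$ define
\[
h^\top\cI h=\sum_{k\neq j}\big(J_kv_jh_{kj}^2+h_{kj}h_{jk}\big),\qquad
(\Delta_N)_{kj}=\frac1{\sqrt N}\sum_{n=1}^N\psi_k\big(s_k^{(n)}\big)\big(s_j^{(n)}-\E s_j\big).
\]
Integration by parts gives $\E\psi_k(s_k)=0$ and $\E\psi_k(s_k)s_k=-1$. Hence $\Delta_N\Rightarrow\mathcal N(0,\cI)$. The summands of $\Delta_N$ are orthogonal to every function of a single source. They are the efficient scores for $\bm U$, and $\cI$ is the efficient information \citep[Section~2.3]{chenbickel}.

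The matrix $\cI$ is finite exactly when all $J_k$ and $v_k$ are finite. By the Cauchy--Schwarz inequality $J_kv_k\ge1$, with equality only for a Gaussian source. Since $\cI$ consists of $2\times2$ blocks with determinants $J_kv_kJ_jv_j-1$, it is positive definite exactly under (A3). The assumptions are therefore just those needed to write down the limit below.

\begin{theorem}[Semiparametric Bernstein--von Mises theorem for ICA]\label{thm:bvm}
Under \emph{(A1)--(A3)} and \emph{(P1)},
\[
\Big\|\,\Pi\big(\sqrt N\,\bm U\in\cdot\mid\bm x^{(1:N)}\big)-\mathcal N\big(\cI^{-1}\Delta_N,\ \cI^{-1}\big)\Big\|_{\rm TV}\xrightarrow{P_0}0 .
\]
In particular, $\Pi\big(d_\pm(\bm W,\bm W_0)>H_N/\sqrt N\mid\bm x^{(1:N)}\big)\to0$ in probability for every $H_N\to\infty$.
\end{theorem}

By the delta method, the posterior median of a smooth function of $\bm W$ with nonzero derivative is efficient, and equal-tailed credible intervals for it have asymptotically nominal coverage. The theorem covers skewed, multimodal and compactly supported sources. It also covers the Laplace and $t_3$ sources used in the simulations of \citet{dgp}, which fall outside their assumptions even when the densities are known.

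Let $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$. Call a density $f$ \emph{$1$-regular} if it satisfies (A1) and $f(y)\le Ce^{-|y|^c}$ for some $c,C>0$. For $\alpha>1$, call it \emph{$\alpha$-regular} if in addition $f>0$ and, with $m=\lceil\alpha\rceil-1$,
\[
\big|(\log f)^{(m)}(y+z)-(\log f)^{(m)}(y)\big|\le C(1+|y|)^C|z|^{\alpha-m}\qquad(y\in\R,\ |z|\le1).
\]

\begin{theorem}[Adaptive recovery of each source]\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:bvm}, suppose that $f_k$ is $\alpha$-regular for some $k$ and some $\alpha\ge1$. Then there is $t<\infty$ such that
\[
\Pi\big(d_H(p_k,f_k)>N^{-\alpha/(2\alpha+1)}\log^tN\mid\bm x^{(1:N)}\big)\xrightarrow{P_0}0 .
\]
\end{theorem}

Given $\bm W$, the source densities can be integrated out one row at a time. Both theorems therefore reduce to the following problem, in which $S$ stands for one source and $Z$ for the remaining sources after centering. Let $S$ have a density $f$ with finite variance, score $\psi$ and Fisher information $J<\infty$. Let $Z\in\R^{d-1}$ be independent of $S$, with mean zero and covariance $V\succ0$. For i.i.d.\ copies $(S_n,Z_n)$, put $Y_n(u)=S_n+u^\top Z_n$, and write $\bm S$ and $\bm Y(u)$ for the vectors of length $N$. For a set $\cV$ of source parameters let
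\[
M_\cV(\bm y)=\int_\cV\prod_{n=1}^Np(y_n)\,\Pi(dp),
\]
and write $M$ for the unrestricted integral.

\begin{lemma}[Local asymptotic normality of the integrated likelihood]\label{lem:lan}
Let $\Delta=N^{-1/2}\sum_n\psi(S_n)Z_n$.
\begin{enumerate}
\item[(i)] For every $H<\infty$,
\[
\int_{|h|\le H}\Big|\frac{M(\bm Y(h/\sqrt N))}{M(\bm S)}-e^{h^\top\Delta-Jh^\top Vh/2}\Big|\,dh=o_P(1).
\]
\item[(ii)] For every $J'\in(0,J)$ there are a weak neighborhood $\cV$ of $f$ and $u_0>0$ such that
\[
\int_{|h|\le u_0\sqrt N}e^{J'h^\top Vh/2}\,\frac{M_\cV(\bm Y(h/\sqrt N))}{M(\bm S)}\,dh=O_P(1).
\]
\end{enumerate}
\end{lemma}

Part (ii) is needed with $J'$ close to $J$. The factor $|\det\bm W|^N$ grows like the exponential of a quadratic in some directions, and a tail bound with an unspecified constant would not offset it.

The proof has three ingredients. First, the posterior works at a data-dependent resolution $s$: its bandwidth is at least of order $s$, and its Hellinger error is at most of order $s$ (Lemmas~\ref{lem:evidence} and~\ref{lem:conc}). These bounds alone do not control the score $\psi_p=p'/p$.

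Second, increasing $\tau$ runs the heat equation on $p$. This changes the log-likelihood at the rate
\[
\frac12\sum_n(\psi_p'+\psi_p^2)(S_n)\approx\frac N2\Big(\int\psi_p^2f-\int\psi_p\psi f\Big).
\]
The prior barely resists this move, so the posterior avoids densities for which the bracket is appreciably positive. The norm of $\psi_p$ in $L^2(f)$ is then asymptotically at most that of $\psi$. Weak convergence of the scores thus becomes strong convergence (Lemmas~\ref{lem:score}--\ref{lem:heat}).

Third, we average the likelihood ratio for each fixed $p$, so that no rate is needed for the scores. When $u^\top Z_n$ is at most of order $s$ we average over $Z_n$, and independence does the work that symmetry does in other treatments. When it is larger we average over $S_n$, at a cost of order $s^2$ per observation. Finite variance makes the total cost negligible.

\section{Discussion}\label{sec:discuss}

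One fixed prior gives efficient inference on the unmixing matrix at every point of the regular ICA model, and it also adapts to the smoothness of the sources. It needs no undersmoothing, sample splitting, pilot estimate or correction of the posterior.

The results are pointwise in the true distribution and concern the square noiseless model with $d$ fixed. The exponent $7$ in \eqref{eq:prior} has not been optimized. We make no claim about the mixing of samplers for this posterior.

\paragraph{Beyond the regular model.}
If a source has infinite variance or infinite Fisher information, some entries of $\cI$ are infinite and one expects faster rates and different limits. The horseshoe density, viewed as a true source law, has both features. The behavior of the posterior for such sources, and under additive sensor noise, is not addressed here.

\appendix
\section{Additional Theoretical Results}\label{sec:proofs}

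\paragraph{Notation.}
Until the proofs of the theorems we work in the setting of Lemma~\ref{lem:lan}, with $N$ large. Constants $c,C$ may depend on the law of $(S,Z)$ and on constants already fixed. We abbreviate ``with probability tending to one'' to w.h.p. We write $\|\cdot\|_f$ for the norm of $L^2(f)$, $\psi_p=p'/p$, and $f^N(\bm S)=\prod_nf(S_n)$.

Finite Fisher information means that $\sqrt f\in H^1(\R)$, with derivative $\psi\sqrt f/2$. Hence $f$ is bounded and uniformly continuous, and $d_H(f(\cdot-z),f)\le C|z|$. We also use that convolution does not increase Fisher information. We may assume that $f(0)>0$. Indeed, translating $S$ only moves the center of the prior on $\mu$, and the lemmas use only that this prior density is bounded below near zero.

Let $L=\lceil\log^7N\rceil$ and choose $R$ with $P(|S|>R)=L/N$. Then $R_0\le R\le\sqrt N$ for a constant $R_0>0$. Define
\[
O=\{n:|S_n|>R\},\qquad D=\sum_{n\in O}|S_n|,\qquad s=(D/N)^{1/3},
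\]
and let $\cF$ be generated by $O$ and $(S_n)_{n\in O}$. Since $D^2\le|O|\sum_nS_n^2$, w.h.p.
\begin{equation}\label{eq:s}
L/2\le|O|\le2L,\qquad RL\le2D=2Ns^3,\qquad N^{-1/3}\le s\le N^{-1/7}.
\end{equation}
We work on this $\cF$-measurable event, and all conditional estimates are uniform on it. Given $\cF$, the $S_n$ with $n\notin O$ are i.i.d.\ with density
\[
f^\circ=f\,1_{[-R,R]}/(1-L/N),
\]
and the $Z_n$ keep their law and are independent of them. Note that $d_H^2(f^\circ,f)\le CL/N$, and that w.h.p.\ $\max_{n\in O}|Z_n|\le L$.

Let $\kappa_{\sigma,\tau}$ be the density of $\sigma(\xi+\sqrt\tau\zeta)$. Let $\cS_b$ be the set of densities $\kappa_{\sigma,0}*G$ with $\sigma\ge b$ and $G$ a probability measure. Every prior draw with $\sigma\ge b$ belongs to $\cS_b$.

\begin{lemma}[Hyperbolic secant mixtures]\label{lem:kernel}
Let $p\in\cS_b$. In (b) and (c), assume $1/N\le b\le1$.
\begin{enumerate}
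\item[(a)] $|\psi_p|\le1/b$, and $|\psi_p^{(j)}|\le Cj!\,b^{-j-1}$ for all $j$.
\item[(b)] The triples $(\psi_p,\psi_p',\max\{\log p,-5\log N\})$, $p\in\cS_b$, have an $N^{-10}$-net for the uniform norm on $[-R-1,R+1]$ whose log-cardinality is at most $C(R/b)\log^2N$.
\item[(c)] If a density $q$ has Fisher information at most $J$, then $\int(\psi_p')^2q\le Cb^{-2}\log^4N\,(1+\int\psi_p^2q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound follows from $|\kappa'|\le\kappa$. For $|y|\le1$, the formula
\[
\frac1{\cosh(x+iy)}=\frac{\cosh x\cos y-i\sinh x\sin y}{\cosh^2x-\sin^2y}
\]
and the boundedness of $\tanh$ on this strip give
\begin{equation}\label{eq:strip}
\mathrm{Re}\,\kappa(x+iy)\ge c\kappa(x),\qquad|\kappa(x+iy)|+|\kappa'(x+iy)|\le C\kappa(x).
\end{equation}
After mixing, $\psi_p$ is analytic and bounded by $C/b$ on the strip of half-width $b$. Apply Cauchy's estimates.

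(b) On an interval $Q$ of length $b$, a Taylor polynomial of degree $m=O(\log N)$ approximates $\psi_p$ and its derivative to within any prescribed power of $1/N$. Discretize its coefficients on each of $O(R/b)$ intervals. For the third function, also discretize $\log p(0)\in[-N^2,\log N]$. If $\log p(0)<-N^2$, that function is constant on the interval.

(c) Polynomials $P$ of degree $m$ satisfy $\|P'\|_{L^2(Q)}\le Cm^2b^{-1}\|P\|_{L^2(Q)}$ \citep{hille}. Thus $\int_Q(\psi_p')^2\le Cb^{-2}\log^4N\int_Q\psi_p^2+b$. By (a), this integral is also at most $Cb^{-3}$. Now
\[
\sup_Qq\le2\inf_Qq+2b\int_Q\{(\sqrt q)'\}^2 .
\]
Use the first bound with the first term and the second bound with the second term, and sum over a partition of $\R$.
\end{proof}

\begin{lemma}[Lower bounds on the marginal likelihood]\label{lem:evidence}
The following bounds hold even when the integral defining $M$ is restricted to $\sigma\ge N^{-1/3}$.
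\begin{enumerate}
\item[(a)] Let $N^{-1/3}\le b\le\min(r,1)$ and $r\le\sqrt N$. For any measurable family of probability measures $G_{\sigma,\tau}$ on $[-r,r]$,
\[
M(\bm S)\ge e^{-CLr/b}\,\frac1b\int_b^{2b}\!\!\int_0^1\prod_n(G_{\sigma,\tau}*\kappa_{\sigma,\tau})(S_n)\,d\tau\,d\sigma .
\]
\item[(b)] There is $C_0$ such that w.h.p.\ $M(\bm S)\ge f^N(\bm S)\,e^{-C_0Ns^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first show that for $K\le N$ and every probability measure $F_0$ on $[-K,K]$,
\begin{equation}\label{eq:dp}
\Pi\big(\kappa*F\ge(1-1/N)\,\kappa*F_0\ \text{on }\R\mid K\big)\ge e^{-CK\log^2N}.
\end{equation}
On each unit interval, Carath\'eodory's theorem lets us replace $F_0$ by a measure with $O(\log N)$ atoms and the same moments up to order $C\log N$. By \eqref{eq:strip} and Taylor expansion about the midpoint, $\kappa*F_0$ changes by a relative error of at most $N^{-2}$, uniformly on $\R$.

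Cut $[-K,K]$ into cells of length $N^{-2}$. The atoms occupy $\ell\le CK\log N$ cells, with weights $w_1,\dots,w_\ell$. The event in \eqref{eq:dp} holds if $F$ gives these cells masses at least $(1-N^{-2})w_i$. This set of mass vectors contains a cube of side $N^{-2}/\ell$. Their Dirichlet density is at least $\frac12(2N^3)^{-\ell}$, because all parameters are at most one and $1/\Gamma(a)\ge a$ on $(0,1]$. This proves \eqref{eq:dp}.

Now restrict the prior to $K=\lceil r/b\rceil+1$, $|\mu|\le b$, $\sigma\in[b,2b]$ and $\tau\le1$. Apply \eqref{eq:dp} with $F_0$ the image of $G_{\sigma,\tau}$ under $y\mapsto(y-\mu)/\sigma$.

(b) For $\sigma,\tau\le1$ put $q=f*\kappa_{\sigma,\tau}$ and $e=\sqrt f-\sqrt q$. Convexity of $d_H^2$ gives $\|e\|_2^2\le C\sigma^2$, and $\|e'\|_2^2\le J$. On an interval $Q$ of length $\sigma$ we have $q\ge c\sigma^{-1}\int_Qf$, so $\int_Q(\sqrt f+\sqrt q)^2/q\le C\sigma$. Summing over a partition,
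\[
\int\frac{f^2}q-1=\int\frac{(f-q)^2}{q}\le C\sum_Q\sigma\sup_Qe^2\le C\big(\|e\|_2^2+\sigma^2\|e'\|_2^2\big)\le C\sigma^2 .
\]
Hence $\int_0^1\!\int_0^1e^{-CN\sigma^2}\prod_n(f/q)(S_n)\,d\tau\,d\sigma$ has mean at most one, and w.h.p.\ it is at most $N$. By Jensen's inequality, the average of $\prod_n(q/f)(S_n)$ over $[s,2s]\times[0,1]$ is then at least $e^{-C'Ns^2}$.

Let $G$ be the law of $S$ clipped to $[-R,R]$. Clipping is a contraction, and $\kappa_{\sigma,\tau}$ is symmetric and unimodal with a $1/\sigma$-Lipschitz logarithm. Therefore
\[
(G*\kappa_{\sigma,\tau})(y)\ge q(y)\,e^{-(|y|-R)_+/\sigma}.
\]
Apply (a) with $r=R$ and $b=s$, and use $D/s=Ns^2$ and $LR/s\le2Ns^2$.
\end{proof}

The next lemma controls the bandwidth and the Kullback--Leibler error without logarithmic loss. Let $\lambda$ be Lebesgue measure on $\R^{d-1}$ plus a unit mass at zero.

\begin{lemma}[Concentration]\label{lem:conc}
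Fix $\beta>0$. Let $\varepsilon$ be $\cF$-measurable, with $N^{\beta-1/2}\le\varepsilon\le s$ and $D\le N\varepsilon^2$ w.h.p. For every $C_1$ there is $C_2$ such that the set
\[
\cA=\Big\{\sigma\ge\frac D{C_2N\varepsilon^2},\quad\tau\le\frac{C_2N\varepsilon^2}L,\quad\KL(f^\circ\|p)\le C_2\varepsilon^2\Big\}
\]
satisfies, w.h.p.,
\[
\int_{|u|\le C_1\varepsilon}M_{\cA^c}(\bm Y(u))\,\lambda(du)\le f^N(\bm S)\,e^{-C_1N\varepsilon^2}.
\]
\end{lemma}

\begin{proof}
\emph{The bounds on $\sigma$ and $\tau$.} Put
\[
\varrho=K+\tau+4\log N,\qquad T=L\varrho+\sum_n\big(|Y_n(u)-\mu|/\sigma-\varrho\big)_+ .
\]
For $c\le1/2$,
\[
\int p(y)\,e^{c(|y-\mu|/\sigma-\varrho)_+}dy\le1+\E e^{(|\xi|+\sqrt\tau|\zeta|-\tau-4\log N)/2}\le1+1/N .
\]
For $c$ small enough, $\int e^{cL\varrho}d\Pi\le\exp(N^\beta)$. Indeed, the values of $K$ with $\log^7K\ge2cL$ contribute a bounded amount to $\int e^{cLK}d\Pi$, the others satisfy $K\le N^{(4c)^{1/7}}$, and $\int e^{cL\tau}d\Pi\le2e^{L^2}$. Integrating over $\bm S$ first and using Markov's inequality, we get w.h.p.
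\begin{equation}\label{eq:T}
\int_{|u|\le1}\!\int e^{cT}\prod_np(Y_n(u))\,d\Pi\,\lambda(du)\le f^N(\bm S)\exp(2N^\beta).
\end{equation}
Since $f(0)>0$, w.h.p.\ each $n\in O$ can be paired with its own index $n'$ satisfying $|S_{n'}|\le R_0/8$ and $|Z_{n'}|\le L$. For $|u|\le C_1\varepsilon$ we then have
\[
|Y_n-\mu|+|Y_{n'}-\mu|\ge|Y_n-Y_{n'}|\ge|S_n|/2 .
\]
At most $4L$ indices are involved, so summing gives $D/2\le4\sigma T$. Also $T\ge L\tau$. If one of the first two conditions in $\cA$ fails with a constant $C'\ge1$ in place of $C_2$, then $T\ge C'N\varepsilon^2/8$. By \eqref{eq:T}, these parameters contribute less than half of the allowed amount when $C'$ is large.

\emph{The bound on the divergence.} It remains to consider $p\in\cS_b$ with $b=D/(C'N\varepsilon^2)$. Here $\varepsilon/C'\le b\le1$ and $R/b\le2C'N\varepsilon^2/L$. Choose $z_0$ with $P(|Z|\le z_0)>1/2$, and let $B=\{n\notin O:|Z_n|\le z_0\}$. W.h.p.\ $|B|\ge N/2$. Condition on $\cF$ and $B$. For $n\in B$ set
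\[
\phi_n=\big(-5\log N-\log p(S_n)\big)_+,\qquad x_n=\log\frac{p(Y_n(u))}{f^\circ(S_n)}+\phi_n .
\]
Since $|u^\top Z_n|\le Cb$, the ratio $p(Y_n)/p(S_n)$ is bounded above and below. Hence $x_n\ge-6\log N$ and $\E e^{x_n}\le1+N^{-4}$.

Let $\eta=1/(6\log N)$. For $x\ge-1/\eta$,
\[
e^{\eta x}-1-\eta x\le\tfrac34\eta\,(e^x-1-x).
\]
For $x\ge0$ this follows from the power series. For $x<0$ it follows because the left side is at most $\eta^2x^2/2$ and $e^x-1-x\ge x^2/(2+|x|)$. Thus $\E e^{\eta x_n}\le\exp(N^{-4}+\eta\E x_n/4)$. Apply Chernoff's bound on the net of Lemma~\ref{lem:kernel}(b) and on a grid of mesh $N^{-12}$ in $u$. W.h.p., uniformly in $p$ and $u$,
\[
\sum_Bx_n\le\tfrac14|B|\,\E x_n+C(R/b)\log^3N .
\]
Next cut $[-R,R]$ into intervals of equal $f^\circ$-mass of order $\log^2N/N$. W.h.p.\ each contains at least half of its expected number of points $S_n$, $n\in B$. As $\phi_n$ is a nonnegative $1/b$-Lipschitz function of $S_n$, this gives, uniformly in $p$,
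\[
\sum_B\phi_n\ge\tfrac12|B|\,\E\phi_n-C(R/b)\log^2N .
\]
Subtracting,
\begin{equation}\label{eq:KL}
\sum_B\log\frac{p(Y_n(u))}{f^\circ(S_n)}\le-\frac N8\,\E\Big[\KL\big(f^\circ\|p(\cdot+u^\top Z)\big)\,\Big|\,|Z|\le z_0\Big]+o(N\varepsilon^2).
\end{equation}
To remove the shift, write $\KL(f^\circ\|p)=\int\Phi(f^\circ,p)$, where
\[
\Phi(x,y)=x\log(x/y)-x+y\asymp(\sqrt x-\sqrt y)^2\{1+\log_+(x/y)\}.
\]
If $y\asymp y'$, separating the cases $x\le4y'$ and $x>4y'$ shows that $\Phi(x,y)\le C\Phi(x,y')+C(\sqrt x-\sqrt y)^2$. For $|z|\le C_1z_0\varepsilon$ we have $p(\cdot+z)\asymp p$ and $d_H(f^\circ,p)\le d_H(f^\circ,p(\cdot+z))+C\varepsilon$. Therefore
\[
\KL(f^\circ\|p)\le C\,\KL(f^\circ\|p(\cdot+z))+C\varepsilon^2 .
\]
If $\KL(f^\circ\|p)>C_2\varepsilon^2$ with $C_2\ge C'$ large, the right side of \eqref{eq:KL} is below $-2C_1N\varepsilon^2$.

Finally, $\prod_B(f^\circ/f)(S_n)\le e^{2L}$. Given only the index sets $O$ and $B$, the product $\prod_{n\notin B}p(Y_n(u))/f(S_n)$ has mean at most $N^{|O|}(1-L/N)^{-N}$. Its integral over $p$ and $|u|\le1$ is thus w.h.p.\ at most $e^{4L\log N}=e^{o(N\varepsilon^2)}$. Multiplying the three bounds completes the proof.
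\end{proof}

The next three lemmas show that the posterior learns the score. The first is deterministic.

\begin{lemma}[A criterion for convergence of scores]\label{lem:score}
Consider sequences with $b\to0$, $p\in\cS_b$, $d_H(p,f)\to0$, $|u|=O(b)$ and $|z|=O(b)$. Let $q$ be the density of $S+u^\top Z$. If
\[
\int(\psi_p'+\psi_p^2)\,q\le o(1)\Big(1+\int\psi_p^2q\Big),
\]
then $\|\psi_p(\cdot+z)-\psi\|_f\to0$.
\end{lemma}

\begin{proof}
Put $\gamma=\psi\sqrt f$, so that $\|\gamma\|_2^2=J$. Since $\int\psi_p'q=-\int\psi_pq'\ge-\sqrt J\,\|\psi_p\sqrt q\|_2$, the hypothesis gives $\limsup\|\psi_p\sqrt q\|_2\le\|\gamma\|_2$.

Let $I$ be a compact interval in $\{f>0\}$. As $q\to f$ uniformly, $\psi_p$ is bounded in $L^2(I)$. So $\log p$ is equicontinuous on $I$. It converges to $\log f$ in measure, hence uniformly. Consequently $\psi_p\to\psi$ weakly in $L^2(I)$. Since $\gamma$ vanishes outside $\{f>0\}$, it follows that $\langle\psi_p\sqrt q,\gamma\rangle\to\|\gamma\|_2^2$. Together with the bound on the norm, this yields $\psi_p\sqrt q\to\gamma$ in $L^2(\R)$.

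The functions $w=b^2\psi_p^2$ are bounded by one and tend to zero in $L^1(I)$ for every such $I$. Hence $\int w\gamma^2\to0$. For any $t$,
\[
\big\|\psi_p\{\sqrt{f(\cdot-t)}-\sqrt f\}\big\|_2^2\le\frac{t^2}{4b^2}\int_0^1\!\!\int w(y)\,\gamma(y-\theta t)^2\,dy\,d\theta .
\]
The right side is at most $Jt^2/b^2$. By continuity of translation in $L^1$, it tends to zero when $t=O(b)$. Moreover $|\sqrt q-\sqrt f|^2\le\E|\sqrt{f(\cdot-u^\top Z)}-\sqrt f|^2$ pointwise. Dominated convergence, using $\E|Z|^2<\infty$, gives $\psi_p(\sqrt q-\sqrt f)\to0$ in $L^2$. Taking $t=z$, we conclude that $\psi_p\sqrt{f(\cdot-z)}\to\gamma$ in $L^2$. Translating by $z$ gives the claim.
\end{proof}

Let $g$ be $\psi$ clipped to $[-\log N,\log N]$ and then centered under $f^\circ$. Then $\|g-\psi\|_f\to0$.

\begin{lemma}[Empirical averages]\label{lem:ulln}
Fix $c,C_1>0$. Let $\mathbb P$ denote the average over points $y_n$ in one of two cases:
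\begin{enumerate}
\item[(a)] $y_n=Y_n(u)$ for $1\le n\le N$, where $|u|\le C_1s$; here $q$ is the density of $S+u^\top Z$.
\item[(b)] $y_n=S_n+z$ for $n\in B$, where $|z|\le1$, and $B\subset O^c$ is determined by $\cF$ and the $Z_n$ and has $|B|\ge N/2$; here $q=f(\cdot-z)$.
\end{enumerate}
Put $\Gamma=1+\int\psi_p^2q$. W.h.p., uniformly in $p\in\cS_{cs}$ and in $u$ or $z$,
\[
s^{-1}\Big|\mathbb P\psi_p-\int\psi_pq\Big|+\Big|\mathbb P\psi_p'-\int\psi_p'q\Big|+\Big|\mathbb P\psi_p^2-\int\psi_p^2q\Big|\le o(1)\,\Gamma .
\]
In case (b), in addition, the average of $g(S_n)$ is $o(s)$, and the average of $\{\psi_p(S_n+z)-g(S_n)\}^2$ is within $o(1)\Gamma$ of $\|\psi_p(\cdot+z)-g\|_f^2$. The conditional probability of failure in case (b) is at most $1/N$.
\end{lemma}

\begin{proof}
The functions $\psi_p/s$, $\psi_p'$, $\psi_p^2$, $g/s$ and $\{\psi_p(\cdot+z)-g\}^2$ are bounded by $Cs^{-2}$. By Lemma~\ref{lem:kernel}(a) and (c), their second moments are at most $Cs^{-2}\Gamma\log^4N$.

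Discarding a fraction $o(s^2)$ of the points, or changing their law by $o(s^2)$ in total variation, changes each average by $o(1)$ and each second moment by $o(s^{-2})$. We may therefore replace $f$ by $f^\circ$. In case (a) we may also discard $O$ and the indices with $|Z_n|>1/(C_1s)$, because $P(|Z|>1/(C_1s))=o(s^2)$. The remaining points are conditionally i.i.d.\ and lie in $[-R-1,R+1]$.

The net of Lemma~\ref{lem:kernel}(b), combined with a grid of mesh $N^{-12}$ in $u$ or $z$, has log-cardinality at most $\mathcal H=C(R/s)\log^2N$. By \eqref{eq:s}, $\mathcal H/N\le Cs^2\log^{-5}N$. Bernstein's inequality and a union bound show that, with probability at least $1-1/N$, all deviations are at most
\[
C\sqrt{s^{-2}\Gamma\log^4N\cdot\mathcal H/N}+Cs^{-2}\mathcal H/N\le C\Gamma(\log N)^{-1/2}.\qedhere
\]
\end{proof}

\begin{lemma}[Heat flow]\label{lem:heat}
Fix $C_1,C_2,A$, and let $\cA$ be the set of Lemma~\ref{lem:conc} with $\varepsilon=s$. There is $\delta_N\to0$ such that the set
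\[
\cG=\Big\{p\in\cA:\ \sup_{|z|\le As}\|\psi_p(\cdot+z)-\psi\|_f\le\delta_N\Big\}
\]
satisfies, w.h.p., $M_{\cA\setminus\cG}(\bm Y(u))\le\delta_NM(\bm Y(u))$ for all $|u|\le C_1s$.
\end{lemma}

\begin{proof}
By a diagonal argument it suffices to treat a fixed $\delta>0$ in place of $\delta_N$. For $p\in\cA$ and $0\le t\le t_*=\log N/N$, let $p_t=p*\mathcal N(0,t)\in\cS_{s/C_2}$. The heat equation reads
\begin{equation}\label{eq:heat}
\partial_t\log p_t=\tfrac12(\psi_{p_t}'+\psi_{p_t}^2).
\end{equation}
By Lemma~\ref{lem:kernel}(a), $|\partial_t\log p_t|+|\partial_t\psi_{p_t}|\le Cs^{-3}$. By \eqref{eq:s}, $t_*s^{-3}\le C\log N/L\to0$. Hence, uniformly on $\cA$, we have $d_H(p_t,f)\to0$ and $\|\psi_{p_t}-\psi_p\|_\infty\to0$.

We claim that there is $\eta>0$ such that, for large $N$ and on the event of Lemma~\ref{lem:ulln}(a),
\[
\frac1N\sum_n(\psi_{p_t}'+\psi_{p_t}^2)(Y_n(u))\ge\eta\qquad\text{for all }p\in\cA\setminus\cG,\ t\le t_*,\ |u|\le C_1s .
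\]
Otherwise there is a sequence of such $(p,t,u)$, with $N\to\infty$, along which $p_t$ satisfies the hypothesis of Lemma~\ref{lem:score}. That lemma then gives $\|\psi_p(\cdot+z)-\psi\|_f\to0$ for every choice of $|z|\le As$, contradicting $p\notin\cG$.

Integrating \eqref{eq:heat}, we find $\prod_np_{t_*}(Y_n)\ge N^{\eta/2}\prod_np(Y_n)$ on $\cA\setminus\cG$. The map $p\mapsto p_{t_*}$ is the translation $\tau\mapsto\tau+t_*/\sigma^2$ with the other parameters fixed. It multiplies the prior density by $\exp\{-\tau t_*/\sigma^2-t_*^2/(2\sigma^4)\}$. On $\cA$ this factor is at least $1/2$, because $\tau t_*/\sigma^2\le C\log N/L$ and $t_*/\sigma^2\to0$. Therefore $M(\bm Y(u))\ge\frac12N^{\eta/2}M_{\cA\setminus\cG}(\bm Y(u))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lan}]
Throughout, $u=h/\sqrt N$. Fix $J'\in(0,J)$ and $H\ge1$.

\medskip\noindent\textbf{Perturbations larger than the resolution.}
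Take $J''\in(J',J)$. Choose $g_0\in C_c^\infty(\R)$ with
\[
\int(2g_0'+g_0^2)f=\|g_0-\psi\|_f^2-J<-J'',
\]
and let $\cV=\{p:\int(2g_0'+g_0^2)p<-J''\}$. Let $\bar Z$ be a bounded centered function of $Z$. Uniformly in $y$,
\[
\E e^{-g_0(y-u^\top Z)\,u^\top\bar Z}=1+g_0'(y)\,\E[(u^\top Z)(u^\top\bar Z)]+\tfrac12g_0(y)^2\,\E(u^\top\bar Z)^2+O(|u|^3).
\]
Take $\bar Z$ close enough to $Z$ in $L^2$. Then there are $c,u_0>0$ such that, for $p\in\cV$ and $|u|\le u_0$,
\[
\E\Big[\frac{p(S+u^\top Z)}{f(S)}e^{-g_0(S)u^\top\bar Z}\Big]\le\int p(y)\,\E e^{-g_0(y-u^\top Z)u^\top\bar Z}dy\le e^{-J'u^\top Vu/2-2c|u|^2}.
\]
With $\bar T=N^{-1/2}\sum_ng_0(S_n)\bar Z_n=O_P(1)$, Fubini's theorem gives
\[
\int_{|u|\le u_0}e^{J'h^\top Vh/2+c|h|^2-h^\top\bar T}\,\frac{M_\cV(\bm Y(u))}{f^N(\bm S)}\,dh=O_P(1).
\]
Fix $C_1$ with $cC_1^2>C_0$. By Lemma~\ref{lem:evidence}(b), the region $|u|\ge C_1s$ contributes $o_P(1)$ to the integral in (ii).

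\medskip\noindent\textbf{Reduction to densities with accurate scores.}
On $|u|\le C_1s$ the weight in (ii) is at most $e^{CNs^2}$. Apply Lemma~\ref{lem:conc} with $\varepsilon=s$ and a sufficiently large constant. By Lemma~\ref{lem:evidence}(b), the set $\cA^c$ then contributes $o_P(1)$ to the integrals in (i) and (ii) over this region. Because $\lambda$ has an atom at zero, also $M_{\cA^c}(\bm S)/M(\bm S)=o_P(1)$. For any fixed $A$, Lemma~\ref{lem:heat} gives
\[
M_\cG\le M\le(1-\delta_N)^{-1}(M_\cG+M_{\cA^c})\quad\text{at every }\bm Y(u)\text{ with }|u|\le C_1s .
\]
It therefore suffices to study $M_\cG(\bm Y(u))/M_\cG(\bm S)$ for $|u|\le C_1s$. The set $\cG$ is determined by $\cF$. The constants $C_1,C_2$ do not depend on $A$, which we take large.

\medskip\noindent\textbf{Splitting the sample at each scale.}
Let $\rho_j=2^jH/\sqrt N$ for those $j\ge0$ with $\rho_j\le2C_1s$. There are $O(\log N)$ of them. Region $0$ is $\{|u|\le\rho_0\}$, and region $j\ge1$ is $\{\rho_{j-1}<|u|\le\rho_j\}$. Put
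\[
t_j=As/\rho_j,\qquad\omega_j=\E[|Z|^2;|Z|>t_j],\qquad I_j=\{n\notin O:|Z_n|>t_j\},\qquad B_j=(O\cup I_j)^c .
\]
Since $t_j\ge A/(2C_1)\ge1$, we have $P(|Z|>t_j)\le\omega_j$, and $\max_j\omega_j$ is as small as we please for large $A$. Since $t_0\to\infty$, we have $\omega_0\to0$. By the Glivenko--Cantelli theorem, w.h.p.\ $|B_j|/N\ge1-\omega_j-o(1)$ for all $j$. Let $\cF_j$ be generated by $\cF$, $I_j$ and $(S_n)_{n\in B_j}$.

For $p\in\cG$ and $|z|\le As$,
\[
\int\psi_p'(\cdot+z)f=-\int\psi_p(\cdot+z)\psi f=-J+o(1).
\]
Also, since $\int\psi_pp=0$ and $d_H(p,f)\le Cs$,
\[
\Big|\int\psi_pf\Big|=\Big|\int\psi_p(f-p)\Big|\le2\|\psi_p\|_f\,d_H(p,f)+\|\psi_p\|_\infty\, d_H^2(p,f)\le Cs .
\]
Define $e_n(z)=\log p(S_n+z)-\log p(S_n)-zg(S_n)$. This is bounded for $|z|\le As$. We apply Lemma~\ref{lem:ulln}(b) to each $B_j$ and use Taylor's formula. There are events $E_j\in\cF_j$, which w.h.p.\ all occur, on which the above bound on $|B_j|$ holds and, uniformly in $p\in\cG$ and $|z|\le As$,
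\[
\frac1{|B_j|}\sum_{B_j}e_n(z)=m_pz-\Big(\frac J2+o(1)\Big)z^2,\qquad\frac1{|B_j|}\sum_{B_j}e_n(z)^2=o(1)\,z^2 .
\]
Here $m_p$ is the average of $(\psi_p-g)(S_n)$ over $B_j$, and $|m_p|\le Cs$ with $C$ independent of $A$.

Given $\cF_j$, the $Z_n$ with $n\in B_j$ are i.i.d. Their mean has norm at most $2\omega_j/t_j$, and their second moment matrix is $V+O(\omega_j)$. For $|u|\le\rho_j$ they satisfy $|u^\top Z_n|\le As$. Using $e^x\le1+x+C_Ax^2$ on the range of $\pm e_n$, we obtain on $E_j$
\begin{equation}\label{eq:bulk}
\E\big[\Xi_j^{\pm1}\mid\cF_j\big]\le e^{(C\omega_j+o(1))N\rho_j^2},\qquad\Xi_j=\exp\Big\{\sum_{B_j}e_n(u^\top Z_n)+\frac J2h^\top Vh\Big\},
\end{equation}
again with $C$ independent of $A$.

Let $\nu_j$ be the $\cF_j$-measurable probability measure proportional to $1_\cG\prod_{n\notin I_j}p(S_n)\,\Pi(dp)$. Set
\[
Q_j^{-1}=\int\prod_{I_j}\frac{p(S_n)}{f^\circ(S_n)}\,d\nu_j,\qquad
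\Omega_j(h)=\int\Xi_j\prod_{I_j}\frac{p(Y_n(u))}{f^\circ(S_n)}\,d\nu_j,\qquad
T_j=\frac1{\sqrt N}\sum_{B_j}g(S_n)Z_n .
\]
Replacing $Y_n(u)$ by $S_n$ for $n\in O$ changes the log-likelihood by at most $C|u|L^2/s=o(|h|)$. Thus, in region $j$,
\begin{equation}\label{eq:factor}
\frac{M_\cG(\bm Y(u))}{M_\cG(\bm S)}=Q_j\,\Omega_j(h)\exp\Big\{h^\top T_j-\frac J2h^\top Vh+o(|h|)\Big\}.
\end{equation}

\medskip\noindent\textbf{Bounds on the three factors.}
Given $\cF$ and the $Z_n$, the $T_j$ are sums of independent centered vectors over nested sets. Kolmogorov's inequality gives $\max_j|T_j|=O_P(1)$. Furthermore,
\[
\Delta-T_0=\frac1{\sqrt N}\Big\{\sum_{n=1}^N(\psi-g)(S_n)Z_n+\sum_Og(S_n)Z_n+\sum_{I_0}g(S_n)Z_n\Big\}=o_P(1).
\]
Indeed, after normalization the first sum has second moment at most $C\|\psi-g\|_f^2$, the second is $O(L^3/\sqrt N)$, and the third has conditional second moment at most $C\omega_0$.

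Given $\cF_j$ and the $Z_n$, the $S_n$ with $n\in I_j$ are i.i.d.\ from $f^\circ$. So $\E[Q_j^{-1}\mid\cF_j]\le1$. Jensen's inequality and the definition of $\cA$ give $\E[\log Q_j\mid\cF_j]\le C_2s^2|I_j|$. For the nonnegative function $\chi(x)=x-1+e^{-x}$, it follows that
\[
\E[\chi(\log Q_j)\mid\cF]\le C_2Ns^2P(|Z|>t_j)=C_2A^{-2}\,N\rho_j^2\;t_j^2P(|Z|>t_j).
\]
For $j=0$ the right side is at most $CH^2\omega_0$, so $Q_0\to1$ in probability. The $t_j$ are geometric, so $\sum_jt_j^2P(|Z|>t_j)\le\frac43\E|Z|^2$. Since $N\rho_j^2\ge1$, Markov's inequality gives, for every $\delta>0$,
\begin{equation}\label{eq:Q}
P\big(\log Q_j>\delta N\rho_j^2\ \text{for some }j\mid\cF\big)\le C_\delta A^{-2}.
\end{equation}
Finally, integrating first over $(S_n)_{n\in I_j}$ shows that $\E[\Omega_j(h)\mid\cF_j]$ obeys the bound in \eqref{eq:bulk} on $E_j$.

\medskip\noindent\textbf{Proof of (i).}
Fix $p\in\cG$ and $|h|\le H$, and take expectations given $\cF_0$, on $E_0$. By \eqref{eq:bulk},
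\[
(\E|\Xi_0-1|)^2\le\E\Xi_0\cdot\E(\Xi_0+\Xi_0^{-1}-2)=o(1).
\]
The product $\Xi'=\prod_{I_0}p(Y_n(u))/f^\circ(S_n)$ is conditionally independent of $\Xi_0$ and has mean at most one. Since $d_H^2(f^\circ,p(\cdot+z))\le C(s^2+z^2)$,
\[
(\E|\Xi'-1|)^2\le8\big(1-\E\sqrt{\Xi'}\big)\le C\,\E\sum_{I_0}\big(s^2+\rho_0^2|Z_n|^2\big).
\]
The last bound does not depend on $p$ or $h$, and its mean given $\cF$ is at most $CH^2\omega_0\to0$. Integrating over $\nu_0$ and $h$ gives $\int_{|h|\le H}|\Omega_0(h)-1|\,dh=o_P(1)$. Now (i) follows from \eqref{eq:factor}.

\medskip\noindent\textbf{Proof of (ii).}
Region $0$ is covered by (i). Choose $\delta$ with $10\delta|h|^2\le(J-J')h^\top Vh/2$ for all $h$. Take $A$ so large that the factor $C\omega_j+o(1)$ in \eqref{eq:bulk} is eventually at most $\delta$ for every $j$. In region $j\ge1$ we have $N\rho_j^2\le4|h|^2$. Hence
\[
\sum_{j\ge1}1_{E_j}\int_{\text{region }j}\Omega_j(h)\,e^{-5\delta|h|^2}dh
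\]
has bounded mean. Outside the event in \eqref{eq:Q}, formula \eqref{eq:factor} shows that w.h.p.\ the weighted integral over these regions is at most this sum times
\[
\sup_h\exp\big\{-\delta|h|^2+|h|(1+\max_j|T_j|)\big\}=O_P(1).
\]
The integral in (ii) does not depend on $A$, and the bound in \eqref{eq:Q} tends to zero as $A\to\infty$. This proves (ii).
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
\textbf{Consistency.}
Apply Lemma~\ref{lem:evidence}(b) to each source, with $\sigma\ge N^{-1/3}$. For such densities, moving $\bm W$ within distance $N^{-2}$ of $\bm W_0$ changes the log-likelihood by at most $CN^{-2}(N+N^{1/3}\sum_n|\bm x^{(n)}|)=o_P(1)$. This ball has prior mass at least $N^{-C}$. So w.h.p.\ the marginal likelihood is at least $e^{-o(N)}$ times the true likelihood. The complement of a weak neighborhood of $P_0$ can be tested against $P_0$ with exponentially small errors, by Hoeffding's inequality. The argument of \citet{schwartz} then shows that every weak neighborhood of $P_0$ has posterior probability tending to one.

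Suppose a sequence of model distributions converges weakly to $P_0$. Along a subsequence, $\bm W$ converges to a matrix $\bm W_*$ with unit rows. Under $P_0$ the vector $\bm W_*\bm x$ has independent components, each with positive variance. After standardizing the sources and these components, $\bm W_*\bm W_0^{-1}$ becomes an orthogonal matrix. An orthogonal matrix that preserves the independence of nondegenerate variables, at most one of which is Gaussian, is a signed permutation \citep[Theorem~11]{comon}. Thus $\bm W_*$ is a signed permutation of $\bm W_0$. After relabeling, $\bm W\to\bm W_0$ and $p_k\to f_k$ weakly. Hence the posterior concentrates on every neighborhood of $(\bm W_0,f_1,\dots,f_d)$, with the weak topology for the densities.

\medskip\noindent\textbf{Factorization.}
The prior on $(p_1,\dots,p_d)$ is invariant under permutations and reflections. Relabeling therefore only replaces the prior density of $\bm W$ near $\bm W_0$ by its sum over signed permutations, which is continuous and positive.

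For row $k$, let $S_n=s_k^{(n)}$, $Z_n=(s_j^{(n)}-\E s_j)_{j\ne k}$ and $u_k=(U_{kj})_{j\ne k}$. Denote the objects of Lemma~\ref{lem:lan} by $\bm S^k$, $\bm Y^k$ and $V_k=\mathrm{diag}(v_j:j\ne k)$. By \eqref{eq:chart},
\[
\bm w_k^\top\bm x^{(n)}=a_kY_n^k(u_k)+c_k,\qquad|a_k-1|+|c_k|=O(\|\bm U\|).
\]
Put $\tilde p_k(y)=a_kp_k(a_ky+c_k)$. In terms of the parameters, this is the map $(\mu,\sigma)\mapsto((\mu-c_k)/a_k,\sigma/a_k)$. It changes the Cauchy and half-Cauchy densities by a factor $1+O(\|\bm U\|)$, uniformly in $(\mu,\sigma)$. With respect to $d\bm U\prod_k\Pi(d\tilde p_k)$, the posterior density near $\bm U=0$ is thus proportional to
\[
\{1+o(1)\}\,|\det(\bm I+\bm U)|^N\prod_{k=1}^d\frac{\prod_n\tilde p_k(Y_n^k(u_k))}{M(\bm S^k)},
\]
where the $o(1)$ term tends to zero with $\bm U$, uniformly in all other variables. Let $h=\sqrt N\bm U$, with rows $h_k=\sqrt Nu_k$. Since $\mathrm{tr}\,\bm U=0$,
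\[
N\log|\det(\bm I+\bm U)|=-\frac12\sum_{k\ne j}h_{kj}h_{jk}+O(\|\bm U\|\,|h|^2).
\]

\medskip\noindent\textbf{Normal approximation.}
Integrate out the $\tilde p_k$ on the box $\max_k|h_k|\le H$. By Lemma~\ref{lem:lan}(i) for each row, the unnormalized density of $h$ differs from $\exp(h^\top\Delta_N-h^\top\cI h/2)$ by $o_P(1)$ in $L^1$ of the box. In particular, its integral over the unit box is bounded away from zero in probability.

Choose $J_k'\in(0,J_k)$ such that $\cI$ stays positive definite when each $J_k$ is replaced by $J_k'$. Let $\cV_k$ be the neighborhoods given by Lemma~\ref{lem:lan}(ii). For $\|\bm U\|\le u_0$ with $u_0$ small,
\[
|\det(\bm I+\bm U)|^N\le e^{-c|h|^2}\prod_ke^{J_k'h_k^\top V_kh_k/2}.
\]
Consider the set where $h$ is outside the box, $\|\bm U\|\le u_0$, and $\tilde p_k\in\cV_k$ for all $k$. By Lemma~\ref{lem:lan}(ii), its unnormalized mass is at most $e^{-cH^2}$ times a tight variable that does not depend on $H$. By consistency, the last two conditions hold with posterior probability tending to one.

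The normal law in the theorem also has small mass outside a large box, because $\Delta_N$ is tight. Letting $N\to\infty$ and then $H\to\infty$ proves convergence in total variation. The statement about $d_\pm$ follows because $\bm U$ is a smooth chart at $\bm W_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $f=f_k$, and let $r$ be a power of $\log N$ with $P(|S|>r-2)\le N^{-4}$. W.h.p.\ all $|S_n|\le r-2$, and so $D\le2Lr$. If $\alpha=1$, put $\varepsilon=s\le(2Lr/N)^{1/3}$. Lemma~\ref{lem:evidence}(b) gives w.h.p.
\begin{equation}\label{eq:ev2}
M(\bm S)\ge f^N(\bm S)\,e^{-CN\varepsilon^2}.
\end{equation}

Let $\alpha>1$ and $b=N^{-1/(2\alpha+1)}$. We prove \eqref{eq:ev2} with $\varepsilon=b^\alpha\log^CN$. Take $\sigma\in[b,2b]$ and $\tau\in[0,1]$. Let $\theta_0=1,\theta_1,\dots,\theta_m$ be the Taylor coefficients of the reciprocal of the moment generating function of $\xi+\sqrt\tau\zeta$. They are bounded, and $\sum_j\theta_j\sigma^j(d/dy)^j$ inverts convolution with $\kappa_{\sigma,\tau}$ on polynomials of degree at most $m$. Put
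\[
\tilde f=1_{[-r,r]}\sum_{j=0}^m\theta_j\sigma^jf^{(j)}.
\]
On $[-r,r]$, regularity gives $|f^{(j)}|\le f\log^CN$ for $j\le m$. Hence $\tilde f=(1+o(1))f>0$ there.

Fix $y\in I=[-r+1,r-1]$, and let $P$ be the Taylor polynomial of $z\mapsto f(y+z)$ of degree $m$. For $|z|\le\sigma\log^2N$,
\[
|f^{(j)}(y+z)-P^{(j)}(z)|\le f(y)\,|z|^{\alpha-j}\log^CN .
\]
Larger values of $|z|$ contribute at most $N^{-4}f(y)$ to the convolutions of $\tilde f$ and of the polynomial. This is because $\kappa_{\sigma,\tau}(z)\le C\sigma^{-1}e^{-|z|/\sigma}$, while both functions are at most $Cf(y)\exp(|z|\log^CN)$ in absolute value. Thus
\[
\tilde f*\kappa_{\sigma,\tau}=\{1+O(\delta)\}f\quad\text{on }I,\qquad\delta=b^\alpha\log^CN .
\]
The mass of this convolution outside $I$ is $O(N^{-4})$, so $\int\tilde f=1+O(\delta)$. Let $G_{\sigma,\tau}$ have density $\tilde f/\int\tilde f$, and let $q=G_{\sigma,\tau}*\kappa_{\sigma,\tau}$. Then
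\[
\int_I\frac{f^2}q=\int_I\frac{(f-q)^2}q+2\int_If-\int_Iq\le1+C\delta^2 .
\]
As in Lemma~\ref{lem:evidence}(b), Markov's and Jensen's inequalities show that w.h.p.\ the average of $\prod_n(q/f)(S_n)$ over $(\sigma,\tau)$ is at least $N^{-1}e^{-CN\delta^2}$. Since $1/b=Nb^{2\alpha}$, Lemma~\ref{lem:evidence}(a) yields \eqref{eq:ev2}.

In both cases $\varepsilon$ satisfies the hypotheses of Lemma~\ref{lem:conc}. With a large constant in that lemma, \eqref{eq:ev2} gives, for every $H$,
\[
\int_{|h_k|\le H}\frac{M_{\cA^c}(\bm Y^k(h_k/\sqrt N))}{M(\bm S^k)}\,dh_k=o_P(1).
\]
By the factorization and the tightness of $h$ established in the previous proof, $\tilde p_k\in\cA$ with posterior probability tending to one. On this event $d_H(\tilde p_k,f)\le C\varepsilon$.

It remains to undo the affine map. For bounded $h$ we have $|a_k-1|+|c_k|=O(N^{-1/2})$. Using $\sqrt f\in H^1$ on $[-r,r]$ and the tail bound outside it, we get $d_H(f,a_kf(a_k\cdot+c_k))=O(r/\sqrt N)=o(\varepsilon)$. Since $d_H$ is invariant under affine maps,
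\[
d_H(p_k,f)=d_H\big(\tilde p_k,\,a_kf(a_k\cdot+c_k)\big)\le C\varepsilon ,
\]
which is the stated rate.
\end{proof}

\end{document}
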